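# HOW MUCH LOCAL REGULARITY CAN BE RECOVERED BELOW THE NOISE LEVEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much pointwise Hölder regularity a denoiser can recover at scales where the signal is weaker than the noise. The signal is an arbitrary element of a Hölder ball, and its wavelet coefficients are observed with independent Gaussian errors. For denoisers that create no spurious singularities, we compute the optimal worst-case dimension of the set of points whose exponent is at most $a$ before denoising and at least $b>a$ afterwards. With $2^n$ data and $a\ge 1/2$, this set can be made of vanishing measure up to the scale $n/(2a+\frac12+\frac a{2b})$, and not beyond. One denoiser, which needs only the noise level, is optimal for all $a$ and $b$. The lower bound comes from signals whose coefficients are drawn from spectral measures of random Jacobi matrices.

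## 1. INTRODUCTION AND MOTIVATIONS

For many irregular signals, the information of interest lies in the way the roughness varies from point to point. Wavelet thresholding damages this information. With $2^n$ noisy data, coefficients corresponding to a Hölder exponent $a$ sink into the noise at the *critical scale* $n/(1+2a)$, and are then set to zero.

Echelard and Lévy-Véhel [5] made this oversmoothing precise through an "exponent between two scales". Their remedy is to estimate the regularity at coarse scales and extend it to the fine ones. Their guarantees assume that the coefficients follow one power law closely enough across scales, and that the local and pointwise Hölder exponents coincide. We ask how far one can go when these assumptions are removed, so that fine-scale regularity has to be read from the data.

A heuristic example shows what to expect. Suppose that at scale $j$ the noise has size $2^{-jH}$ and all coefficients have size $2^{-ja}$, with $a>H$. No single coefficient is visible. Their energy is visible, but only on intervals longer than $2^{-j(1-4(a-H))}$. The data thus show that each such interval contains a coefficient of size $2^{-ja}$, without showing where. This forces an exponent at most $a/(1-4(a-H))$, and nothing better.

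We prove that this bound is the exact answer, almost everywhere, when $a\ge1/2$. For rougher signals, or for exceptional sets of points, energy is no longer the right statistic. Moments of all even orders come into play, each on intervals of its own length.

Earlier work addresses other aspects of the problem. Soft thresholding produces a signal at least as smooth as the original one [4]. Minimax rates for reconstructing multifractal functions are known [8]. Exponents can be estimated from noisy or indirect data in fractional and multifractional Gaussian models [7, 12]. For arbitrary signals, the total energy can be detected up to the scale $n/(2a+\frac12)$ [9], and the same gain of $1/4$ in regularity appears in [3]. Sharp results also exist for testing norms under imprecise hypotheses [13] and for detecting signals arranged in blocks [15]. To our knowledge, none of this work determines what can be learnt about the pointwise exponents of an arbitrary signal beyond the critical scale.

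Hermite polynomial statistics and priors with matching moments are taken from functional estimation [2, 16]. The passage from numbers of coefficients to dimensions follows the analysis of random wavelet series [1, 10]. The new ingredients are a sieve that applies the moment tests in succession, and the use of Jacobi parameters to defeat all these tests at once.

Section 2 fixes the setting and Section 3 states the results. Section 4 builds the denoiser, and Section 5 proves that it cannot be improved. Section 6 shows what the equality of local and pointwise exponents adds.

## 2. WAVELETS AND LOCAL REGULARITY

### 2.1 Exponents and observations

Signals are defined on the circle $\mathbb T=\mathbb R/\mathbb Z$ and have mean zero. We use the periodized Meyer basis $(\psi_\lambda)$. An index $\lambda$ of scale $j$ corresponds to a dyadic interval $I_\lambda$ of length $2^{-j}$. We write $c_\lambda=2^{j/2}\langle f,\psi_\lambda\rangle$ and, for $s>0$,
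$$\mathcal F_s=\{f:\ |c_\lambda|\le 2^{-js}\text{ for all }\lambda\}.$$
For $j\ge2$, set
$$\delta(t,\lambda)=2^{-j}+\operatorname{dist}(t,I_\lambda),\qquad \alpha_j(t,f)=\min_{\lambda\text{ of scale }j}\frac{\log|c_\lambda|}{\log\delta(t,\lambda)} .$$
Thus $\alpha_j(t,f)\ge\alpha$ means that $|c_\lambda|\le\delta(t,\lambda)^\alpha$ for all $\lambda$ of scale $j$. By Jaffard's criterion (see [1, 10]), the pointwise Hölder exponent of a uniformly Hölder function is
$$\alpha_f(t)=\liminf_{j\to\infty}\alpha_j(t,f).$$

We observe $y_\lambda=c_\lambda+\sigma_jz_\lambda$, with independent standard Gaussian $z_\lambda$ and known $\sigma_j$. Given $H\ge0$, we consider two models.

**(W) White noise.** Here $\sigma_j=2^{(j-n)/2}$ for $j\le n$, which is the sequence form of the model of [5]. Let $J=\lfloor n/(1+2H)\rfloor$, and let $h(n)\le J$ tend to infinity. The quantity to be recovered is
$$\alpha^{(n)}_f(t)=\min_{h(n)\le j\le J}\alpha_j(t,f).$$
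Its minimum over $t$ is the exponent between the scales $h(n)$ and $J$ of [5]. The case $H=0$ is the full range $[h(n),n]$.

**(F) Fixed noise.** Here $\sigma_j=2^{-jH}$ for all $j$, a wavelet version of fractional Brownian noise. The quantity to be recovered is $\alpha_f(t)$ itself.

Estimators may be randomized, and are jointly measurable in the data and $t$. We write $|E|$ for Lebesgue measure and $\mathcal H^d_\infty(E)=\inf\sum|I_i|^d$, the infimum being over covers of $E$ by arcs. In particular $\mathcal H^1_\infty(E)=|E|$.

### 2.2 The critical dimension

From now on,
$$s_0:=\max(s,H)<a<b<\infty .$$
For $\gamma\in[s_0,a]$, define $g_1,g_2,\dots$ successively: $g_k$ is the largest number such that
$$g_k\le \frac{b\gamma}{a}\qquad\text{and}\qquad 4\sum_{i=1}^k(g_i-H)+\frac{g_k}{b}\le1. \tag{1}$$
Then set
$$\nu(\gamma)=1-2\sum_{k\ge1}(g_k-\gamma)_+,\qquad \Delta=a\max_{s_0\le\gamma\le a}\frac{\nu(\gamma)}{\gamma}. \tag{2}$$
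We shall also use $q=1/(1+4b)$ and $\gamma_k=H+(b-H)q^k$.

**Lemma 2.1.** *The sequence $(g_k)$ is nonincreasing, $H<g_k\le\gamma_1$, and $\sum_k(g_k-H)=(b-H)/(4b)$. This series converges locally uniformly in the parameters, and $\nu$ and $\Delta$ are continuous in them. If $b\ge1/4$, replacing $g_k$ by $\gamma_k$ in (2) leaves $\Delta$ unchanged, unless both values exceed 1.*

*Proof.* Let $v_k=b-H-4b\sum_{i\le k}(g_i-H)$. Then (1) gives
$$g_k-H=\min\{b\gamma/a-H,\ qv_{k-1}\}.$$
By induction, $0<qv_{k-1}\le v_k<v_{k-1}$. The first constraint in (1) can therefore be active only for finitely many initial indices, after which $v_k=qv_{k-1}$. This gives the bounds, the monotonicity and the sum. Each $g_k$ is continuous in the parameters, so Dini's theorem gives the uniform convergence. Continuity follows because $(g_k-\gamma)_+\le g_k-H$.

If $\gamma_1\le b\gamma/a$, then $g_k=\gamma_k$ for all $k$. Otherwise, for $b\ge1/4$,
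$$\frac\gamma a<\frac{\gamma_1}b=\frac{1+4H}{1+4b}\le\frac{b+H}{2b}.$$
Both versions of $\nu(\gamma)$ are at least $(b+H)/(2b)$, so both versions of $\Delta$ exceed 1. ∎

## 3. THE SINGULARITIES THAT DENOISING MUST LOSE

Let $\tilde f$ be the denoised signal constructed in Section 4. It depends on the data and the noise levels only. Given an estimator $\hat\alpha$ of the exponent, for instance the exponent of a denoised signal, put
$$\operatorname{Lost}(\hat\alpha)=\{t:\ \text{the true exponent at }t\text{ is}\le a,\ \ \hat\alpha(t)\ge b\}.$$

**Theorem 3.1.** *Consider model (W), and let $0<d\le1$.*

1. *With probability tending to 1 uniformly on $\mathcal F_s$, we have $\alpha^{(n)}_{\tilde f}(t)\ge\alpha^{(n)}_f(t)$ for all $t$, and $\|\tilde f-f\|_\infty\le Cn2^{-ns/(1+2s)}$. If $d>\Delta$, then*
$$\sup_{f\in\mathcal F_s}\mathbb E\,\mathcal H^d_\infty\big(\operatorname{Lost}(\alpha^{(n)}_{\tilde f})\big)\to0 .$$

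2. *Let $\hat\alpha_n$ be any estimators such that, for every $b''>b$,*
$$\sup_{f\in\mathcal F_s}\mathbb E\,\big|\{t:\alpha_f^{(n)}(t)\ge b'',\ \hat\alpha_n(t)<b\}\big|\to0 .$$
*If $d<\Delta$, then*
$$\liminf_{n\to\infty}\sup_{f\in\mathcal F_s}\mathbb E\,\mathcal H^d_\infty(\operatorname{Lost}(\hat\alpha_n))>0 .$$
*When $d=1<\Delta$, the limit equals 1.*

The hypothesis of part 2 only forbids declaring a substantial set of regular points to be singular. Our denoiser satisfies it. The same number $\Delta$ governs the genuine Hölder exponents.

**Theorem 3.2.** *Consider model (F).*

1. *For every $f\in\mathcal F_s$, almost surely, $\alpha_{\tilde f}(t)\ge\alpha_f(t)$ for all $t$, and $\dim_{\rm H}\operatorname{Lost}(\alpha_{\tilde f})\le\Delta$.*

2. *Let $\hat\alpha$ be any estimator such that, for every $f\in\mathcal F_s$, almost surely $\hat\alpha\ge b$ almost everywhere on $\{\alpha_f>b\}$. For each $d<\min(\Delta,1)$, there is $f\in\mathcal F_s$ for which $\dim_{\rm H}\operatorname{Lost}(\hat\alpha)\ge d$ almost surely. If $\Delta>1$, there is $f\in\mathcal F_s$ for which $|\operatorname{Lost}(\hat\alpha)|=1$ almost surely.*

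In other words, almost all singularities can be kept when $\Delta<1$, and almost all may be lost when $\Delta>1$. We do not treat the boundary case $d=\Delta$. The dichotomy takes a simple form when $a\ge1/2$.

**Corollary 3.3.** *If $1+2H<2a+\frac12+\frac a{2b}$, then $\Delta>1$. If the reverse strict inequality holds and $a\ge1/2$, then $\Delta<1$.*

*Proof.* The first inequality says that $\gamma_1<a$. Then $\nu(\gamma)=1$ for $\gamma<a$ close to $a$, so $\Delta>1$. If $\gamma_1>a\ge1/2$, we may use $\gamma_k$ in (2) by Lemma 2.1. For $\gamma\le a$ this gives
$$\nu(\gamma)\le1-2(\gamma_1-\gamma)<1-2(a-\gamma)\le\gamma/a .\qquad∎$$

For $a\ge1/2$, the finest scale at which the exponents $a$ and $b$ can be told apart point by point is therefore
$$\frac{n}{2a+\frac12+\frac{a}{2b}} .$$
As $b\downarrow a$, this tends to the critical scale of [5]. By the first half of the corollary, that scale cannot be improved for exact recovery on $\mathcal F_s$, whatever $a>s$. Any tolerance $b>a\ge1/2$ allows one to go further, and $b\to\infty$ gives the detection scale $n/(2a+\frac12)$.

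In model (F) with $H=1/2$, taking rational $a$ and $b$ shows that
$$\alpha_f\le\alpha_{\tilde f}\le\frac{\alpha_f}{3-4\alpha_f}\qquad\text{almost everywhere on }\{\tfrac12\le\alpha_f<\tfrac34\}.$$
For $s\le1/2$, Theorem 3.2 shows that no estimator bounded below by $\alpha_f$ has a better upper bound.

Rougher signals give infinitely many regimes. Suppose that $b\ge1/4$ and $s\le H$, and use $\gamma_k$ in (2). Then $\nu$ is a concave polygon with slope $2k$ on $(\gamma_{k+1},\gamma_k)$. Maximizing $\nu(\gamma)-\gamma/a$ shows that $\Delta<1$ exactly when
$$\frac12+\frac{\gamma_k}{2b}+2k(\gamma_k-H)<\frac{\gamma_k}{a},\qquad k=\Big\lceil\frac1{2a}\Big\rceil .$$
The formula changes each time $1/a$ crosses an even integer.

## 4. A DENOISING SCHEME THAT REACHES THE BOUND

### 4.1 The sieve

Fix a scale $j\ge5$. Let $\bar K=\lfloor\log_2j\rfloor$ and $T=2^{\sqrt j}$. We first split the data in the usual way. Take independent standard Gaussian variables $\zeta_{\lambda,0},\dots,\zeta_{\lambda,\bar K}$, with average $\bar\zeta_\lambda$, and set
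$$y^{(k)}_\lambda=y_\lambda+\tau(\zeta_{\lambda,k}-\bar\zeta_\lambda),\qquad \tau^2=(\bar K+1)\sigma_j^2 .$$
These variables are independent, with law $N(c_\lambda,\tau^2)$. The Hermite polynomial $P_{2k}(y)=\mathbb E(y+\mathrm i\tau\zeta)^{2k}$, where $\zeta$ is standard Gaussian, satisfies $\mathbb EP_{2k}(y_\lambda^{(k)})=c_\lambda^{2k}$.

A *scheme* of length $K\le\bar K$ consists of lengths $\ell_1\le\dots\le\ell_K$ in $[2^{-j},j^{-2}]$ and amplitudes $A_1,\dots,A_K$ in $[2^{-j^2},1]$. All are powers of two, and they must satisfy
$$A_1^2\cdots A_k^2\ge\sigma_j^{2k}(2^j\ell_k)^{-1/2},\qquad 1\le k\le K. \tag{3}$$
There are $2^{O(\log^2j)}$ schemes. Put $\ell_0=2^{-j}$ and $\Theta_k=T2^j\ell_kA_1^2\cdots A_k^2$.

For each scheme, start from $S_0=\{\lambda:|y^{(0)}_\lambda|\le3j\sigma_j\}$. At stage $k$, for each dyadic interval $B$ of length $\ell_k$, compute
$$W=\sum_{\lambda\in S_{k-1},\ I_\lambda\subset B}P_{2k}(y_\lambda^{(k)}).$$
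*Flag* $B$ if $W>2\Theta_k$. The set $S_k$ is $S_{k-1}$ minus the indices lying in flagged intervals.

When $B$ is flagged at stage $k$, define $\theta$ by $2^{-j\theta}=4\ell_k$. Propose the value $(A_k/2)^{1/\theta}$ to each $\lambda$ with $I_\lambda\subset3B$, where $3B$ is $B$ together with its two neighbours. Let $r_\lambda$ be the largest value proposed to $\lambda$ by any scheme, truncated at $4j\sigma_j$. If there is none, or if $j<5$, let $r_\lambda=0$. The denoised coefficients are
$$\tilde c_\lambda=\operatorname{sgn}(y_\lambda)\max\big\{|y_\lambda|-3\sqrt j\,\sigma_j,\ r_\lambda\big\}.$$
Unobserved scales are set to zero. As in [5], small coefficients keep their sign and receive a size dictated by a local exponent. Here that exponent is certified by tests at the same scale.

Let $\Omega_j$ be the event on which:

- $|z_\lambda|\le3\sqrt j$ and $|y_\lambda^{(0)}-c_\lambda|\le j\sigma_j$ for all $\lambda$ of scale $j$;
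- every statistic $W$ is within $\Theta_k$ of the corresponding sum of the $c_\lambda^{2k}$.

**Lemma 4.1.** *For $j$ larger than an absolute constant, $\mathbb P(\Omega_j)\ge1-2^{-j}$. On $\Omega_j$, for every scheme,*
$$\sum_{\lambda\in S_K}c_\lambda^{2K}\le3T2^jA_1^2\cdots A_K^2, \tag{4}$$
*and an interval flagged at stage $k$ contains an index $\lambda'\in S_0$ with $|c_{\lambda'}|\ge A_k/2$.*

*Proof.* The first condition fails with probability $o(2^{-j})$. Condition on the copies $0,\dots,k-1$, with copy 0 satisfying its bound. Then $|c_\lambda|\le4j\sigma_j$ on $S_0$. Jensen's inequality and the Gaussian moment bounds give, for large $j$,
$$\|P_{2k}(y^{(k)}_\lambda)\|_2\le(4j\sigma_j+4\tau\sqrt k)^{2k}\le(5j\sigma_j)^{2k}.$$
A polynomial $X$ of degree $2k$ in Gaussian variables satisfies $\|X\|_p\le(p-1)^k\|X\|_2$ for $p\ge2$ [11, Theorem 5.10]. Taking $p=j$ and using (3),
$$\|W-\mathbb EW\|_j\le(25j^3)^k\sigma_j^{2k}(2^j\ell_k)^{1/2}\le\Theta_k/8 .$$
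Each test therefore fails with probability at most $8^{-j}$, and there are $2^{j+o(j)}$ tests.

On $\Omega_j$, each dyadic interval of length $\ell_k$ carries a sum $\sum_{S_k}c_\lambda^{2k}$ of at most $3\Theta_k$. This is also true for $k=0$, with the convention $c^0=1$. Summing over the intervals gives (4). If $B$ is flagged, then, with sum and maximum over the indices of $S_{k-1}$ in $B$,
$$\Theta_k<\sum c_\lambda^{2k}\le\max c_\lambda^2\cdot\frac{\ell_k}{\ell_{k-1}}\,3\Theta_{k-1}=\frac{3\Theta_k}{A_k^2}\max c_\lambda^2 .\qquad∎$$

Since $\theta<1$, every proposed value is then at most $A_k/2\le4j\sigma_j$. The truncation of $r_\lambda$ is thus inactive on $\Omega_j$.

### 4.2 Regularity of the denoised signal

**Proposition 4.2.** *Let $f\in\mathcal F_s$. On $\Omega_j$, we have $\alpha_j(t,\tilde f)\ge\alpha_j(t,f)$ for all $t$. If moreover $\sigma_j\le2^{-jH}$ and $\Delta<d\le1$, then on $\Omega_j$*
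$$\mathcal H^d_\infty\{t:\alpha_j(t,f)\le a,\ \alpha_j(t,\tilde f)\ge b\}\le2^{-\kappa j}\qquad(j\ge j_0),$$
*where $\kappa>0$ and $j_0$ depend only on $H,s,a,b,d$.*

*Proof. No singularity is created.* Let $\alpha>0$ be such that $|c_\lambda|\le\delta(t,\lambda)^\alpha$ for all $\lambda$ of scale $j$. The soft-thresholded coefficients satisfy the same bound.

Consider a value proposed to $\lambda$ by an interval $B$ of length $\ell_k$, and take $\lambda'$ from Lemma 4.1. The concave function $x\mapsto x^\theta-x$ is at least $2\ell_k$ at $x=2^{-j}$, by the definition of $\theta$. At $x=3/4$ it is at least $2/(5j)\ge2\ell_k$, because $\theta\le1-2/j$. Since $\delta(t,\lambda)\in[2^{-j},3/4]$,
$$\delta(t,\lambda')\le\delta(t,\lambda)+2\ell_k\le\delta(t,\lambda)^\theta .$$
Hence $(A_k/2)^{1/\theta}\le\delta(t,\lambda')^{\alpha/\theta}\le\delta(t,\lambda)^\alpha$, as required.

*Few singularities are lost.* Choose $b'\in(a,b)$ so that $d$ still exceeds $\Delta$ when $b$ is replaced by $b'$. Compute the $g_k$ with $b'$. By Lemma 2.1, there are $\varepsilon,\kappa>0$ such that
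$$1-2\sum_k(g_k-\gamma-\varepsilon)_+\le\frac{d\gamma}a-2\kappa\qquad\text{for all }\gamma\in[s_0,a]. \tag{5}$$

Let $t$ belong to the set in the statement. Some $\lambda$ satisfies $|c_\lambda|\ge\delta(t,\lambda)^a\ge2^{-ja}$. If $\lambda\notin S_0$, then $|c_\lambda|\ge2j\sigma_j$. For large $j$, using $|c_\lambda|\le2^{-js}$, we would get
$$|\tilde c_\lambda|\ge|c_\lambda|/2>|c_\lambda|^{b/a}\ge\delta(t,\lambda)^b,$$
which is excluded. Thus $\lambda\in S_0$ and $|c_\lambda|\le4j2^{-js_0}$. For some $\gamma$ in the finite set $(s_0+\varepsilon\mathbb N)\cap[s_0,a]$, where $0\in\mathbb N$, we then have
$$2^{-j(\gamma+\varepsilon)}\le|c_\lambda|\le4j2^{-j\gamma},\qquad \delta(t,\lambda)\le r:=(4j2^{-j\gamma})^{1/a}.$$

For this $\gamma$, let $K$ be the number of indices with $g_k>\gamma+\varepsilon$. Let $A_k$ and $\ell_k$ be $2^{-jg_k}$ and $(4j)^{1/a}2^{-jg_k/b'}$, rounded up to powers of two. For large $j$ this is a scheme, since the second inequality of (1) gives (3). The first inequality of (1) gives $\ell_k\ge r$.

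Suppose that this scheme removes $\lambda$ at stage $k$, by flagging $B$. Then $t\in3B$, and the coefficient lying above $t$ is proposed a value. Therefore
$$\alpha_j(t,\tilde f)\le\frac{\log(A_k/2)}{\log(4\ell_k)}=b'+o(1)<b,$$
which is again excluded. So $\lambda\in S_K$.

By (4) and (5), the number of indices in $S_K$ with $|c_\lambda|\ge2^{-j(\gamma+\varepsilon)}$ is at most $2^{j(d\gamma/a-2\kappa)+o(j)}$. Each accounts for an arc of length at most $2r$, and $(2r)^d=2^{-jd\gamma/a+o(j)}$. Summing over the finitely many $\gamma$ ends the proof. ∎

*Proof of Theorem 3.1, part 1.* We have $\sigma_j\le2^{-jH}$ for $j\le J$. The events $\Omega_j$, $h(n)\le j\le J$, hold together with probability at least $1-2^{1-h(n)}$. On their intersection, the lost set is contained in the union of the sets of Proposition 4.2. This gives both claims about exponents.

With probability tending to 1, all $|z_\lambda|$ are at most $n$, and $\Omega_j$ holds for $\sqrt n\le j\le n$. The first fact gives $|\tilde c_\lambda-c_\lambda|\le Cn\sigma_j$ for $j\le n$. The second gives $|\tilde c_\lambda|\le2^{-js}$ for $j\ge\sqrt n$. Hence
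$$\|\tilde f-f\|_\infty\le C\sum_j\min(n2^{(j-n)/2},2^{-js})\le Cn2^{-ns/(1+2s)} .\qquad∎$$

*Proof of Theorem 3.2, part 1.* Almost surely, $\Omega_j$ holds for all large $j$. Then $\tilde f$ is uniformly Hölder and $\alpha_{\tilde f}\ge\alpha_f$. Let $\Delta<d\le1$, and choose $\varepsilon$ so small that $\Delta<d$ remains true for $a+\varepsilon$ and $b-\varepsilon$. A lost point belongs to infinitely many of the corresponding sets of Proposition 4.2. Their contents are summable, so the lost set has dimension at most $d$. ∎

## 5. SIGNALS THAT NO METHOD CAN TELL APART

### 5.1 Construction at one scale

**Proposition 5.1.** *Let $0<d\le1$, $d<\Delta$, and $2^{-H-1/2}\le2^{jH}\sigma_j\le1$. There are $b''>b$ and $\eta\in(0,1)$ and, for all large $j$, two priors $\Pi_0,\Pi_1$ on the coefficients of scale $j$, both supported in $\{\max|c_\lambda|\le2^{-js}\}$, with the following properties. Put $m=\lceil\eta j\rceil$, and call the dyadic intervals of length $2^{-m}$ cells.*

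- **(a)** *The two laws of the data have positive densities and are within $2^{-j}$ in total variation.*
- **(b)** *Under $\Pi_0$, $\mathbb E|\{t:\alpha_j(t,f)<b''\}|=O(j^{-2})$.*
- **(c)** *Under $\Pi_1$, if $d=1$, then $\alpha_j(\cdot,f)\le a$ everywhere with probability $1-O(2^{-j})$. If $d<1$, then $\alpha_j(\cdot,f)\le a$ on a random union of cells $E_m$, defined on an enlarged probability space. The set $E_m$ is independent of the data and contains each cell independently with probability $2^{-m(1-d')}$, for a fixed $d'\in(d,1)$.*

*Proof.* Throughout, $j$ is large.

**Step 1: parameters.** By continuity, we can choose $\gamma\in(s_0,a)$, $H'\in(H,\gamma)$, $a'\in(\gamma,a)$ and $b'>b$ such that $\nu>d\eta$. Here $\eta=\gamma/a'$, and $\nu=\nu(\gamma)$ and the $g_k$ are computed with $H',a',b'$. Take $b''\in(b,b')$.

Let $K$ be the first index with $g_K\le\gamma$, and raise $g_K$ to $\gamma$. Let $k_0<K$ be the number of initial indices with $g_k=b'\eta$. For $k_0<k\le K$, the second inequality of (1) was an equality, so now
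$$4\sum_{i\le k}(g_i-H')+g_k/b'\ge1 .$$
Also $\nu=1-2\sum_{k\le K}(g_k-\gamma)$. Put
$$\ell_k=2^{-\lceil jg_k/b'\rceil},\qquad\omega_k=2^{-2jg_k}/\sigma_j^2,\qquad R=2^{j(H'-H)}.$$
Then
$$\omega_1\le\dots\le\omega_K\le\frac1R,\qquad \omega_1\cdots\omega_k\le\frac{1}{R\sqrt{2^j\ell_k}}\quad(k_0<k\le K). \tag{6}$$

**Step 2: two mixing laws.** Let $Q=\lceil3/(H'-H)\rceil$, and let $l_0,\dots,l_Q$ be the Lagrange polynomials for the nodes $i/Q$. Consider the signed measure with mass 1 at $j^{-2}$ and mass $-l_i(j^{-2})$ at $i/Q$. It annihilates all polynomials of degree at most $Q$. Moreover $l_0(j^{-2})>0$, and $l_i(j^{-2})=O(j^{-2})$ for $i\ge1$.

Normalize its negative and positive parts. This gives probability measures $\mathcal U_0,\mathcal U_1$ on $[0,1]$ with the same first $Q$ moments, such that
$$\mathcal U_0((0,1])=O(j^{-2}),\qquad\mathcal U_1([j^{-2},1])=1 .$$

**Step 3: the priors.** For $w_1,\dots,w_K\ge0$, take the symmetric tridiagonal matrix of size $K+1$ with zero diagonal and off-diagonal entries $\sqrt{w_1},\dots,\sqrt{w_K}$. Let $\pi_w$ be its spectral measure at the first basis vector. It is symmetric and supported in $\{x^2\le4\max w_k\}$.

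Expanding the powers of the matrix gives the classical formula [6] for the moments of $\pi_w$. The moment $M_{2l}(w)$ is a sum over the nearest-neighbour walks of length $2l$ on $\{0,\dots,K\}$ that start and end at 0. The weight of a walk has one factor $w_k$ for each step from $k-1$ to $k$. The property we need is that *every term containing $w_k$ contains $w_1\cdots w_k$*.

Call the first $\lfloor2^{j-m}/j^2\rfloor$ indices of each cell *active*, and set the other coefficients to zero. For $k\le k_0$, put $U_k(\lambda)=1$. For $k>k_0$, let $U_k(\lambda)$ be constant on each dyadic interval of length $\ell_k$. Under $\Pi_i$, all these constants are independent with law $\mathcal U_i$. Given $U$, draw the active coefficients independently:
$$c_\lambda=\sigma_jx_\lambda,\qquad x_\lambda\sim\pi_w,\qquad w_k=\omega_kU_k(\lambda).$$
Then $|c_\lambda|\le2^{1-j\gamma}\le2^{-js}$.

**Step 4: proof of (a).** We change the laws of the constants from $\mathcal U_0$ to $\mathcal U_1$ one at a time. There are at most $K2^j$ changes. Consider the value $u$ of $U_k$ on one interval $B$, and condition on all the other constants. Only the data in $B$ depend on $u$, and $B$ contains at most $L=2^j\ell_k$ active indices.

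Let $\phi$ be the standard Gaussian density, and let $\mathrm{He}_l$ be the Hermite polynomials, with $\int\mathrm{He}_l^2\phi=l!$. For an active $\lambda$ in $B$, the density of $y_\lambda/\sigma_j$ is
$$p_\lambda(u;y)=\phi(y)\sum_{l\ge0}M_{2l}(w)\frac{\mathrm{He}_{2l}(y)}{(2l)!}.$$
This series defines an entire function of $u$. For complex $u$ with $|u|\le R$, all the $|w_i|$ are at most 1. By (6) and the property in Step 3, $M_{2l}$ differs from its value at $u=0$ by at most $4^lL^{-1/2}$. Moreover
$$p_\lambda(0;y)=\phi(y)\int\cosh(xy)e^{-x^2/2}\,d\pi_w(x)\ge\phi(y)/2 .$$
Since $\int p_\lambda(u;y)\,dy=1$, orthogonality gives
$$\int\frac{|p_\lambda(u)|^2}{p_\lambda(0)}=1+\int\frac{|p_\lambda(u)-p_\lambda(0)|^2}{p_\lambda(0)}\le1+\frac2L\sum_{l\ge1}\frac{16^l}{(2l)!}\le1+\frac{55}L .$$

Let $F(u)$ be the product of these densities over the active indices of $B$. By Cauchy–Schwarz, $\|F(u)\|_1\le e^{28}$ for $|u|\le R$. By Cauchy's formula, the Taylor coefficient of order $r$ of $F$ has $L^1$ norm at most $e^{28}R^{-r}$. The terms with $r\le Q$ cancel between $\mathcal U_0$ and $\mathcal U_1$, so
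$$\Big\|\int F\,d\mathcal U_0-\int F\,d\mathcal U_1\Big\|_1\le e^{28}\sum_{r>Q}R^{-r}=O(2^{-3j}).$$
Summing over the changes proves (a). The densities are positive because they are Gaussian mixtures.

**Step 5: proof of (b).** We have $|c_\lambda|\le2\max\{2^{-jg_k}:U_k(\lambda)\ne0\}$. If $\alpha_j(t,f)<b''$, there are thus an active $\lambda$ and a $k$ with $U_k(\lambda)\ne0$ and
$$\delta(t,\lambda)\le(2^{1-jg_k})^{1/b''}\le\ell_k/j^2 .$$
If $k\le k_0$, then $\ell_k=2^{-m}$. So $t$ lies within $2^{-m}/j^2$ of the active part of a cell, and such points have measure at most $3j^{-2}$. If $k>k_0$, then $t\in3B$ for an interval $B$ of length $\ell_k$ on which $U_k\neq0$. Under $\Pi_0$, such points have expected measure $O(j^{-2})$.

**Step 6: proof of (c).** Under $\Pi_1$, we have $j^{-2}\omega_k\le w_k\le\omega_k$. The $i$-th upward step of a walk ends at height at most $i$, and the $\omega_k$ are nondecreasing. This gives the first bound below. The second comes from the walk that climbs to $K$, steps down and up once, and descends:
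$$M_{2K}\le4^K\omega_1\cdots\omega_K,\qquad M_{2K+2}\ge j^{-2K-2}(\omega_1\cdots\omega_K)\,\omega_K .$$
Put $\xi=\frac124^{-K}j^{-2K-2}$, and call $x_\lambda$ a *spike* if $x_\lambda^2\ge\xi\omega_K$. Values that are not spikes contribute at most $\xi\omega_KM_{2K}\le M_{2K+2}/2$ to $M_{2K+2}$. Since $x^2\le4\omega_K$ on the support,
$$\pi_w(\text{spike})\ge\frac{M_{2K+2}}{2(4\omega_K)^{K+1}}\ge2^{-j(1-\nu)-o(j)},$$
uniformly in $U$. A spike gives $|c_\lambda|\ge\sqrt\xi\,2^{-j\gamma}\ge2^{-ma}$, because $a\eta>\gamma$. It therefore forces $\alpha_j\le a$ on its whole cell.

Given $U$ and the data, the $x_\lambda$ are independent. The conditional law of $|x_\lambda|$ is its prior law reweighted by $\cosh(xy_\lambda/\sigma_j)e^{-x^2/2}$. The first factor increases with $|x|$, so it can only increase the probability of a spike. The second factor lies in $[1/2,1]$. Hence the conditional probability of a spike is at least half the prior one, whatever the data.

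A cell has $2^{j(1-\eta)-o(j)}$ active indices. Conditionally on $U$ and the data, the cells therefore contain spikes independently, each with probability at least
$$1-\exp\big(-2^{j(\nu-\eta)-o(j)}\big).$$
If $d=1$, then $\nu>\eta$, and a union bound concludes. If $d<1$, choose $d'\in(d,1)$ with $d'\eta<\nu$. The last display then exceeds $2^{-m(1-d')}$. Thin the cells containing spikes, independently, so that each cell is kept with exactly this conditional probability. The conditional law of the resulting set $E_m$ does not depend on $U$ or on the data. ∎

### 5.2 From one scale to the lower bounds

The next lemma is a standard fact about limsup random fractals (compare [14]). We include its proof.

**Lemma 5.2.** *Let $0<d<d'<1$. Let the $E_m$ be independent unions of dyadic intervals of length $2^{-m}$, each interval being kept independently with probability $p_m=2^{-m(1-d')}$. Let $G$ be a fixed measurable set with $|G|>0$. Then $\mathbb E\,\mathcal H^d_\infty(G\cap E_m)\ge c(d,d')|G|^2$ with $c(d,d')>0$, and almost surely $\dim_{\rm H}(G\cap\limsup E_m)\ge d$.*

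*Proof.* Write $\mathcal I(\mu)=\iint|t-u|^{-d}\,d\mu\,d\mu$, and let $\mu=p_m^{-1}\mathbf 1_{G\cap E_m}dt$. Then $\mathbb E\mu(\mathbb T)=|G|$. Two points of the same interval satisfy $p_m^{-1}\le|t-u|^{-(1-d')}$, so
$$\mathbb E\,\mathcal I(\mu)\le\iint|t-u|^{-d-1+d'}\,dt\,du<\infty .$$
Cauchy–Schwarz over a cover gives $\mu(\mathbb T)^2\le\mathcal H^d_\infty(G\cap E_m)\,\mathcal I(\mu)$. Taking square roots and expectations, and using Cauchy–Schwarz again, proves the first claim.

For the second, we may assume that $G$ is compact. Choose $\varepsilon>0$ with $d+(1-d')(1+\varepsilon)<1$, and an increasing sequence with $m_1+\dots+m_i\le(1+\varepsilon)m_i$. The measures
$$\mu_i=\mathbf 1_G\prod_{l\le i}p_{m_l}^{-1}\mathbf 1_{E_{m_l}}\,dt$$
form a martingale, and the same computation bounds $\mathbb E\,\mathcal I(\mu_i)$ uniformly. Their masses are thus bounded in $L^2$. Their weak limit has mean mass $|G|$ and finite energy. It has no atoms, so it is carried by $G\cap\bigcap_lE_{m_l}$. The dimension bound follows with positive probability, and then almost surely by the zero–one law. ∎

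*Proof of Theorem 3.1, part 2.* The value $\sigma_J$ satisfies the hypothesis of Proposition 5.1. Use the two priors at scale $J$, with all other coefficients zero. Let $G=\{\hat\alpha_n\ge b\}$. Under $\Pi_0$, property (b) and the hypothesis on $\hat\alpha_n$ give $\mathbb E|G|\to1$. By (a), the same holds under $\Pi_1$.

If $d=1$, property (c) shows that the lost set equals $G$ with probability tending to 1. If $d<1$, it contains $G\cap E_m$, where $E_m$ is independent of $G$, and Lemma 5.2 applies. In both cases, the supremum over $\mathcal F_s$ is at least the average under $\Pi_1$. ∎

*Proof of Theorem 3.2, part 2.* Use the priors independently at all large scales. By (a) and Kakutani's theorem, the two laws of the full data are equivalent. Under $\Pi_0$, property (b) and the Borel–Cantelli lemma give $\alpha_f\ge b''$ almost everywhere. So $G=\{\hat\alpha\ge b\}$ almost surely has full measure under $\Pi_0$, and hence under $\Pi_1$.

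If $\Delta>1$, take $d=1$. By (c), almost surely $\alpha_f\le a$ everywhere, and the lost set is $G$. For $d<1$, every large $m$ equals $\lceil\eta j\rceil$ for some $j$; fix one such $j$ for each $m$. The lost set contains $G\cap\limsup E_m$, and the $E_m$ are independent of each other and of $G$. Lemma 5.2 gives dimension at least $d$ almost surely. In both cases, Fubini's theorem provides a deterministic $f$. ∎

## 6. THE ROLE OF THE LOCAL EXPONENT

We end with the assumption $\alpha_f=\alpha_f^l$ of [5]. We use the wavelet characterization of the local exponent [17]: $\alpha_f^l(t)$ is the supremum of those $\gamma$ for which $|c_\lambda|=O(2^{-j\gamma})$ over the $I_\lambda$ contained in some neighbourhood of $t$.

**Proposition 6.1.** *In model (F), there is an estimator that almost surely equals $\min(\alpha_f,H+\frac14)$ almost everywhere, for every $f\in\mathcal F_s$ such that $\alpha_f=\alpha_f^l$ almost everywhere. If $s<H+\frac14$, no estimator has this property for every $f\in\mathcal F_s$.*

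*Proof.* For an open arc $I$ with rational endpoints, put
$$e_j=2^{-j}\sum_{I_\lambda\subset I}c_\lambda^2,\qquad V_j=2^{-j}\sum_{I_\lambda\subset I}(y_\lambda^2-\sigma_j^2),\qquad\rho_j=2^{-2j(H+1/4)},$$
where the sums run over scale $j$. Let
$$\beta(t)=\sup_{I\ni t}\,\liminf_j\frac{-\log_2e_j}{2j}.$$
The variable $V_j$ has mean $e_j$ and variance at most $4\rho_je_j+2\rho_j^2$. By Chebyshev's inequality and Borel–Cantelli, almost surely $|V_j-e_j|\le e_j/2+4j^2\rho_j$ for large $j$. Replacing $e_j$ by $\max(V_j,\rho_j)$ in the definition of $\beta$ therefore yields $\min(\beta,H+\frac14)$. This is our estimator.

Clearly $\beta\ge\alpha^l_f$. Suppose that $\beta(t)>\alpha_f^l(t)$. Then there are an arc $I\ni t$ and rationals $0<\gamma<\alpha_f^l(t)<a'<u$ such that
$$1-\gamma/a'<2(u-a'),$$
and such that, for large $j$, $e_j\le2^{-2ju}$ and $|c_\lambda|\le2^{-j\gamma}$ in $I$.

For each such choice, at most $2^{j(1-2u+2a')}$ coefficients of scale $j$ in $I$ exceed $2^{-ja'}$. The corresponding arcs $\{\delta(\cdot,\lambda)<|c_\lambda|^{1/a'}\}$ have total length at most $2\cdot2^{j(1-2u+2a'-\gamma/a')}$, which is summable in $j$. Hence $\alpha_f\ge a'$ almost everywhere in $I$. There are countably many choices, so $\alpha_f>\alpha_f^l$ almost everywhere on $\{\beta>\alpha_f^l\}$. Under the assumption, $\beta=\alpha_f$ almost everywhere.

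For the last claim, take $s_0<a<b<H+\frac14$, with $b$ so close to $a$ that $\Delta>1$ by Corollary 3.3. An exact estimator would satisfy the hypothesis of Theorem 3.2, part 2, while losing only a null set. This contradicts that theorem. ∎

The equality of the two exponents is thus more than a technical convenience: it permits exact recovery over an additional range of $1/4$ in regularity, which is impossible for general signals. As a final note, all our statements are asymptotic. The constants in the sieve were chosen to shorten the proofs, and we make no claim about its performance at practical sample sizes.
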